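# Noncritical limits of the inertial alternating Bregman proximal gradient algorithm: counterexamples and sharp thresholds for power kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Cai, Wang and Han showed that every convergent sequence of their alternating structure-adapted Bregman proximal gradient algorithm (ASABP) has a critical limit, even on the boundary of the constraint set. We show that this guarantee fails for their inertial variant (IASABP), however small the positive inertial and line search parameters are.

We work with constant step sizes, a finite continuous biconvex coupling and an unconstrained Euclidean second block. For the power kernels joining Burg's entropy ($p=0$) to Shannon's entropy ($p=1$), we determine exactly when the guarantee survives. On the half-line it survives if and only if $p\le 1/2$. On an orthant of dimension at least two it survives if and only if $p=0$. It also survives for the log-determinant barrier of any strictly feasible, injective matrix pencil.

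On the ball, for $0<p<1$, failure occurs on open sets of initial points even for linear objectives. In particular, minimize a coordinate over the unit ball of $\mathbb R^n$, using a uniformly random start and initial trial inertias bounded away from zero. The expected best value over the entire infinite run is at least $-Cn^{-\min\{p,1-p\}}$, whereas ASABP converges to the optimal value $-1$.

**Keywords** Bregman distance · Inertial method · Backtracking · Critical point · Counterexample · Lower bound

**Mathematics Subject Classification** 90C26 · 90C25 · 65K05

## 1 Introduction

Let $X\subset\mathbb R^n$ be a nonempty open convex set with closure $\overline X$. Given smooth functions $F,G$ and a biconvex function $H$, we study the problem

$$\min_{x\in\overline X,\ y\in\mathbb R^m}\ \Phi(x,y)=F(x)+G(y)+H(x,y). \tag{1}$$

Nikolova and Tan [8] treated the unconstrained case by alternating steps that linearize $F$ and $G$ and keep $H$ intact. Gao, Cai, Wang and Han [6] combined this scheme with the relative smoothness of Bauschke, Bolte and Teboulle [2]. In their algorithm ASABP, the Bregman distance $D_h$ of a kernel $h$ keeps the iterates in $X$. Their inertial variant IASABP updates the first block by

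$$\bar x^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad x^{k+1}=\arg\min_x\Big\{H(x,y^k)+\langle\nabla F(\bar x^k),x\rangle+\frac1\tau D_h(x,\bar x^k)\Big\}. \tag{2}$$

The inertia $\alpha_k$ is reduced from an initial trial value $\alpha_k^0$ until

$$\bar x^k\in X\quad\text{and}\quad D_h(x^k,\bar x^k)\le\kappa D_h(x^k,x^{k-1}), \tag{3}$$

where $\kappa\in(0,1)$. Taking no inertia in either block gives ASABP.

A central result of [6], Theorem 3.7, says that the limit of a convergent ASABP sequence is critical for (1). It covers boundary limits, where $\nabla h$ blows up. No such statement is made for IASABP, which is the faster method in the experiments of [6]. The rate proved there for IASABP concerns $D_h(x^{k+1},x^k)$ and requires a positive symmetry coefficient. That coefficient is zero for the power kernels considered below, including the Burg entropy used in those experiments. For an earlier method with a similar line search, Zhang et al. [10] proved criticality of cluster points, assuming that the kernel is finite on the whole space.

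Several difficulties with Bregman methods are known. Bolte and Pauwels [3] constructed a kernel for which mirror descent does not converge. Chen, Li and So [4] showed that Bregman methods can stay near a noncritical boundary point for any prescribed *finite* number of iterations; see also Ding and Toh [5]. Gunasekar et al. [7] observed that primal momentum can change which minimizer mirror descent selects. These results do not decide whether IASABP, with its safeguard (3), can converge to a noncritical point.

We show that it can. Our setting has constant step sizes, a finite continuous $H$ and a Euclidean second block. Let $\phi_p''(t)=t^{p-2}$. For every admissible choice of parameters with $\alpha_k^0\equiv\alpha^0\in(0,1)$, we obtain the following classification (Theorem 3.10).

| Set $X$ | Kernel | All limits are critical if and only if |
|---|---|---|
| half-line | $\phi_p(x)$, $0\le p\le1$ | $p\le1/2$ |
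| orthant, $n\ge2$ | $\sum_i\phi_p(x_i)$, $0\le p\le 1$ | $p=0$ |
| ball, $n\ge2$ | a multiple of $\phi_p(1-\lVert x\rVert^2)$, $0\le p<1$ | $p=0$ |

The positive results for $p=0$ follow from a theorem for log-determinant barriers. The counterexamples are convex and come from two mechanisms.

On the orthant, a coordinate overshoots its optimal value and never turns back. These examples satisfy all the hypotheses of [6, Theorem 3.7]. The threshold $1/2$ is due to the order of the arguments on the right of (3). With the order used in [10], failure occurs on the half-line for every $p\in(0,1]$.

On the ball, extrapolating a tangential step moves the iterate toward the sphere, which shortens all later steps. The total distance traveled is then small even for a linear objective.

Section 2 fixes notation. Section 3 proves the positive results and constructs the counterexamples. Section 4 gives the lower bound for random initialization, and Sect. 5 concludes.

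## 2 Preliminaries

We write $t_+=\max\{t,0\}$ and $z=(x,y)$. The closed ball with center $x$ and radius $\rho$ is $B(x,\rho)$, and the normal cone of $\overline X$ at $x$ is $N_{\overline X}(x)$.

### 2.1 Partial subdifferentials and critical points

Let $H$ be real-valued, continuous and biconvex. Its convex partial subdifferentials $\partial_xH$ and $\partial_yH$ have nonempty compact convex values. By the subgradient inequality, they are locally bounded and have closed graphs jointly in $(x,y)$. Put

$$\Gamma(z)=\nabla F(x)+\partial_xH(x,y).$$

**Definition 2.1** A point $z\in\overline X\times\mathbb R^m$ is *critical* if $0\in\Gamma(z)+N_{\overline X}(x)$ and $0\in\nabla G(y)+\partial_yH(z)$.

This is the notion used in [6] whenever $\partial H=\partial_xH\times\partial_yH$. The equality holds under Assumption 3.2(i) of [6] and in all our counterexamples.

### 2.2 Bregman distances and power kernels

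A *kernel* on $X$ is a proper lower semicontinuous convex function $h$ with $\operatorname{int}\operatorname{dom}h=\operatorname{dom}\partial h=X$ that is differentiable and strictly convex on $X$. Its Bregman distance

$$D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$$

satisfies the three point identity

$$D_h(u,x)-D_h(u,x')-D_h(x',x)=\langle\nabla h(x')-\nabla h(x),u-x'\rangle. \tag{4}$$

The power kernels on $(0,\infty)$ are

$$\phi_0(t)=-\log t,\qquad \phi_p(t)=-\frac{t^p}{p(1-p)}\quad(0<p<1),\qquad \phi_1(t)=t\log t.$$

They are extended to $0$ by their limits. Write $\Delta=D_{\phi_p}$. Then

$$\Delta(a,b)=\int_b^a(a-t)t^{p-2}\,dt,\qquad \Delta(\lambda a,\lambda b)=\lambda^p\Delta(a,b)\quad(\lambda>0).$$

For $0<r\le1$, this formula and the substitution $t\mapsto1/t$ give

$$\Delta(1,r)=\int_r^1(1-t)t^{p-2}\,dt,\qquad \Delta(1,1/r)=\int_r^1(1-t)t^{-p-1}\,dt. \tag{5}$$

The two integrands coincide when $p=1/2$.

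## 3 Limits of the inertial algorithm

Fix $\eta,\theta\in(0,1)$ and positive numbers $\tau,\sigma,L_h,L_\psi$ with $\tau L_h<1$ and $\sigma L_\psi<1$. Set $\kappa=\theta/(1+\tau L_h)$. The following conditions are in force from now on.

**Assumption 3.1**

- (i) $h$ is a kernel on $X$, $F$ is continuously differentiable on $\overline X$, and $L_hh\pm F$ are convex on $X$.
- (ii) The second kernel is $\psi=\frac12\|\cdot\|^2$ on $\mathbb R^m$, and $\nabla G$ is $L_\psi$-Lipschitz.
- (iii) $H:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is continuous and biconvex, and $\Phi$ is coercive on $\overline X\times\mathbb R^m$.

### 3.1 The IASABP algorithm

**Algorithm 1** (IASABP [6, Algorithm 2], with constant step sizes) Choose $x^{-1}=x^0\in X$ and $y^{-1}=y^0\in\mathbb R^m$. For $k=0,1,\dots$, perform two steps.

1. Take $\alpha_k^0\in[0,1]$. Let $\alpha_k$ be the first of the trial values $\alpha_k^0,\eta\alpha_k^0,\eta^2\alpha_k^0,\dots$ that satisfies (3). Compute $x^{k+1}$ by (2).
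2. Take $\beta_k^0\in[0,1]$. Let $\beta_k$ be the first of $\beta_k^0,\eta\beta_k^0,\dots$ for which $\bar y^k=y^k+\beta_k(y^k-y^{k-1})$ satisfies $\|\bar y^k-y^k\|^2\le\frac{\theta}{1+\sigma L_\psi}\|y^k-y^{k-1}\|^2$. Compute
$$y^{k+1}=\arg\min_y\Big\{H(x^{k+1},y)+\langle\nabla G(\bar y^k),y\rangle+\frac1{2\sigma}\|y-\bar y^k\|^2\Big\}.$$

The line searches terminate by continuity. The subproblems have unique solutions, with $x^{k+1}\in X$; see [6, Proposition 3.2]. The first one is characterized by

$$\nabla h(x^{k+1})=\nabla h(\bar x^k)-w^k,\qquad w^k\in\tau\big(\nabla F(\bar x^k)+\partial_xH(x^{k+1},y^k)\big). \tag{6}$$

The next estimates are (15) and (16) of [6]; see also [10].

**Lemma 3.1** *For all $k\ge0$,*

$$\Phi(x^{k+1},y^k)+\tfrac1\tau D_h(x^k,x^{k+1})\le\Phi(z^k)+\tfrac\theta\tau D_h(x^k,x^{k-1}), \tag{7}$$

$$\Phi(z^{k+1})+\tfrac1{2\sigma}\|y^{k+1}-y^k\|^2\le\Phi(x^{k+1},y^k)+\tfrac\theta{2\sigma}\|y^k-y^{k-1}\|^2. \tag{8}$$

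**Proof** Use the convexity of $H(\cdot,y^k)$ and of $L_hh\pm F$, together with (4) and (6). This gives

$$\Phi(x^{k+1},y^k)-\Phi(z^k)\le(\tfrac1\tau+L_h)D_h(x^k,\bar x^k)-\tfrac1\tau D_h(x^k,x^{k+1})-(\tfrac1\tau-L_h)D_h(x^{k+1},\bar x^k).$$

Dropping the last term and applying (3) proves (7). The proof of (8) is the same. □

We call (1) a *one-block problem* if $H$ does not depend on $y$ and $G(y)=\frac{L_\psi}2\|y\|^2$. In this case (8) implies $y^{k+1}-y^k\to0$. Since $y^{k+1}-\bar y^k=-\sigma L_\psi\bar y^k$, we have $y^k\to0$ from every start, so only $\{x^k\}$ needs attention.

**Lemma 3.2** *Suppose that $z^k\to\hat z$ and $\hat z$ is not critical. Then $\{w^k\}$ is bounded and $\hat x\in\partial X$. Moreover, there are $u\in X$ and $b>0$ such that*

$$\langle w^k,u-x^{k+1}\rangle\le-b\quad\text{for all large }k. \tag{9}$$

**Proof** We have $(\bar x^k,\bar y^k)\to\hat z$. Hence $\{w^k\}$ is bounded and $\operatorname{dist}(w^k/\tau,\Gamma(\hat z))\to0$. Passing to the limit in the optimality condition for $y^{k+1}$ gives $0\in\nabla G(\hat y)+\partial_yH(\hat z)$. As $\hat z$ is not critical, $\Gamma(\hat z)$ is therefore disjoint from $-N_{\overline X}(\hat x)$. If $\hat x\in X$, then (6) gives $w^k\to0$, a contradiction.

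Strict separation gives a vector $v$ in the tangent cone of $\overline X$ at $\hat x$ such that $\max_{\zeta\in\Gamma(\hat z)}\langle\zeta,v\rangle<0$. Positive multiples of elements of $X-\hat x$ are dense in this cone. We may thus take $v=u-\hat x$ with $u\in X$, and (9) follows. □

**Remark 3.3** If $\alpha_k\equiv0$, then (4), (6) and (9) give $D_h(u,x^{k+1})\le D_h(u,x^k)-b$ for large $k$, which is impossible. So the conclusion of [6, Theorem 3.7] holds for ASABP with every kernel in this paper.

### 3.2 Kernels with critical limits

We begin with barriers. The next theorem covers Burg's entropy and the standard logarithmic barriers of polytopes, balls and the positive semidefinite cone.

**Theorem 3.4** *Let $S$ be an injective affine map from $\mathbb R^n$ to the symmetric $\ell\times\ell$ matrices. Suppose that $X=\{x:S(x)\succ0\}$ is nonempty, and let $h=-\log\det S$. Then every convergent sequence generated by IASABP has a critical limit.*

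**Proof** Suppose that $z^k\to\hat z$ with $\hat z$ noncritical, and take $u,b$ from Lemma 3.2. Write $S_k=S(x^k)$, $\bar S_k=S(\bar x^k)$ and $\chi(t)=t-\log t-1$. We have $D_h(x',x)=\sum_i\chi(\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $S(x)^{-1}S(x')$.

*Step 1: summability.* By (6),

$$D_h(x^{k+1},\bar x^k)\le\langle w^k,\bar x^k-x^{k+1}\rangle\to0.$$

Thus all eigenvalues of $\bar S_k^{-1}S_{k+1}$ tend to $1$. Let $r_k$ be the largest eigenvalue of $S_{k-1}^{-1}S_k$. Since $\bar S_k\preceq(1+\alpha_k(1-1/r_k))S_k$, we get

$$r_{k+1}\le(1+o(1))\max\{1,\,2-1/r_k\}.$$

So $r=\limsup r_k$ is finite. If $r>1$, then $r\le2-1/r$, which is false. Hence $r\le1$.

Now $\chi(t)\le\chi(1/t)$ for $t\le1$, and $\chi(t)/\chi(1/t)\to1$ as $t\to1$. Therefore

$$D_h(x^k,x^{k-1})\le(1+o(1))D_h(x^{k-1},x^k).$$

Add (7) and (8) and sum over $k$. Since $\theta<1$, we obtain $\sum_kD_h(x^{k-1},x^k)<\infty$.

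Put $E_k=I-S_k^{-1/2}S_{k-1}S_k^{-1/2}$. The summability just proved gives $\sum_k\|E_k\|^2<\infty$ in the Frobenius norm. Taylor expansion of $\chi$ at $1$ gives

$$D_h(x^k,x^{k-1})=(\tfrac12+o(1))\|E_k\|^2,\qquad D_h(x^k,\bar x^k)=(\tfrac12+o(1))\alpha_k^2\|E_k\|^2.$$

Fix $\bar\alpha\in(\sqrt\kappa,1)$. By (3), $\alpha_k\le\bar\alpha$ for all large $k$ with $E_k\ne0$.

*Step 2: a potential that must diverge.* Let

$$V(x)=\operatorname{tr}\big(S(x)^{-1}S(u)\big)=\ell-\langle\nabla h(x),u-x\rangle,\qquad V_k=V(x^k).$$

Since $S(u)\succ0$ and $S(\hat x)$ is singular, $V_k\to\infty$. By (6), (9) and Step 1, for large $k$,

$$V_{k+1}-V(\bar x^k)=\langle w^k,u-x^{k+1}\rangle+\ell-\operatorname{tr}(\bar S_k^{-1}S_{k+1})\le0.$$

To control the extrapolation, apply the identity

$$\frac1{1+\alpha t}-1-\alpha\Big(1-\frac1{1-t}\Big)=\frac{\alpha(1+\alpha)t^2}{(1+\alpha t)(1-t)}$$

to the eigenvalues of $E_k$. For large $k$ it yields

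$$\bar S_k^{-1}-S_k^{-1}-\alpha_k(S_k^{-1}-S_{k-1}^{-1})\preceq3\|E_k\|^2S_k^{-1}.$$

Following Alvarez and Attouch [1], we consider the positive increments $\delta_k=(V_k-V_{k-1})_+$. Taking traces against $S(u)$ shows that

$$\delta_{k+1}\le\bar\alpha\delta_k+3\|E_k\|^2V_k\qquad(k\ge k_0).$$

Enlarge $k_0$ so that $3\sum_{k\ge k_0}\|E_k\|^2\le(1-\bar\alpha)/2$, and set $W_K=\max_{k_0\le k\le K}V_k$. Summing the last inequality gives

$$W_K\le V_{k_0}+\sum_{k=k_0+1}^K\delta_k\le V_{k_0}+\frac{\delta_{k_0}}{1-\bar\alpha}+\frac{W_K}2.$$

Thus $\{V_k\}$ is bounded, a contradiction. □

In one dimension, the test (3) also protects some kernels that are finite on the boundary.

**Theorem 3.5** *Let $X=(0,\infty)$ and $h=\phi_p$ with $0\le p\le1/2$. Then every convergent sequence generated by IASABP has a critical limit.*

**Proof** Otherwise Lemma 3.2 gives $x^k\to0$ and $w^k<0$ for large $k$. By (6), $x^{k+1}>\bar x^k$ for these $k$. If $x^k\ge x^{k-1}$ at one such index, the sequence increases from then on, which is impossible. Hence $r_k=x^k/x^{k-1}<1$ for all large $k$, and $\bar x^k/x^k<r_{k+1}<1$.

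By (5) and $p\le1/2$, we have $\Delta(1,1/r)\le\Delta(1,r)$ for $r\le1$. Homogeneity and (3) now give

$$\Delta(1,r_{k+1})\le\Delta(1,\bar x^k/x^k)\le\kappa\Delta(1,1/r_k)\le\kappa\Delta(1,r_k).$$

Since $\Delta(1,r)\ge(1-r)^2/2$ for $r\le1$, the numbers $1-r_k$ decay geometrically. So $\prod_kr_k>0$, which contradicts $x^k\to0$. □

### 3.3 Noncritical limits on the orthant

In this subsection $X=(0,\infty)^n$, $h(x)=\sum_i\phi_p(x_i)$ with $0<p\le1$, and $\alpha_k^0\equiv\alpha^0\in(0,1)$. For $0<a\le1$ and $0<\delta<M$, consider the convex one-block problem with

$$F(x)=\frac\delta\tau(-x_1+x_2+\dots+x_n),\qquad H(x)=\frac M\tau(x_1-a)_+. \tag{10}$$

Its solution is $x=(a,0,\dots,0)$, and $x=0$ is not critical.

These data satisfy our Assumption 3.1, as well as Assumptions 3.1 and 3.2(i)–(iii) of [6]. In particular, $D_h(x,x^k)\to0$ is equivalent to $x^k\to x$ even for boundary points $x$, because $\Delta(0,t)=t^p/p$.

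Write $t_k=x_1^k$, $\bar t_k=\bar x_1^k$ and $r_k=t_k/t_{k-1}$. Two consequences of (6) describe the first coordinate. First,

$$t_0>a\ \text{ and }\ M\ge\delta+\phi_p'(t_0)-\phi_p'(a)\quad\Longrightarrow\quad t_1=a. \tag{11}$$

Second, $\phi_p''(t)\ge1/t$ on $(0,1]$. So for $0<t\le e^{-\delta}a$, the equation $\phi_p'(Q(t))=\phi_p'(t)+\delta$ defines a continuous function $Q$, and

$$\bar t_k\le e^{-\delta}a\quad\Longrightarrow\quad t_{k+1}=Q(\bar t_k)\in[\bar t_k,e^\delta\bar t_k]. \tag{12}$$

The remaining coordinates decay slowly. Their contribution to the right side of (3) allows the first coordinate to keep falling.

**Lemma 3.6** *Let $n\ge2$ and $r_*,\xi\in(0,1)$. Let $\alpha_*\in(0,\alpha^0]$ satisfy $\alpha_*^2<\kappa$. Take $\delta$ sufficiently small, and then $a$ sufficiently small. For every $M>\delta$, every run with $x_i^0\in[1/2,1]$ for $i\ge2$ has the following properties.*

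- *(i) The coordinates $x_i^k$, $i\ge2$, decrease to $0$.*
- *(ii) Suppose $k\ge1$ and $t_k\le ar_*^{k-1}$. Then every $\alpha\in[0,\alpha_*]$ with $\xi t_k\le t_k+\alpha(t_k-t_{k-1})\le t_k$ passes the test (3).*

**Proof** Choose $\rho\in(0,1-\alpha^0)$ such that

$$\kappa':=\alpha_*^2\Big(\frac{1+\rho}{1-\rho}\Big)^2<\kappa,\qquad(1+\rho)^{-4}\ge r_*^p.$$

Since $(1+\rho)(1-\alpha^0\rho)>1$, we may require $e^\delta\le(1+\rho)(1-\alpha^0\rho)$.

Fix $i\ge2$ and write $u_k=x_i^k$ and $\bar u_k=\bar x_i^k$. Equation (6) reads $\int_{u_{k+1}}^{\bar u_k}t^{p-2}dt=\delta$. When $\bar u_k\le1$, this implies

$$u_{k+1}\ge e^{-\delta}\bar u_k,\qquad \bar u_k-u_{k+1}\ge\delta u_{k+1}^2.$$

We claim that $u_k\le u_{k-1}\le(1+\rho)u_k$ for all $k$. This holds for $k=0$. If it holds up to $k$, then $(1-\alpha^0\rho)u_k\le\bar u_k\le u_k\le1$, and the choice of $\delta$ gives it for $k+1$.

It follows that $u_{k-1}-u_k\ge\delta u_k^2$ for $k\ge1$, which proves (i). Also $u_k\ge\frac12(1+\rho)^{-k}$, so

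$$\Delta(u_k,u_{k-1})\ge\tfrac12\delta^2u_k^4\ge\frac{\delta^2}{32}\,r_*^{pk}\qquad(k\ge1).$$

On $[(1-\rho)u_k,(1+\rho)u_k]$, the function $\phi_p''$ varies by a factor of at most $((1+\rho)/(1-\rho))^2$. Hence, for $0\le\alpha\le\alpha_*$,

$$\Delta\big(u_k,u_k+\alpha(u_k-u_{k-1})\big)\le\kappa'\Delta(u_k,u_{k-1}).$$

In the situation of (ii), the trial point lies in $X$. Its first coordinate contributes at most $a^pr_*^{p(k-1)}\Delta(1,\xi)$ to the left side of the inequality in (3). The test is therefore passed provided that

$$a^p\Delta(1,\xi)\le(\kappa-\kappa')\delta^2r_*^p/32.$$

This holds for small $a$. □

**Theorem 3.7** *Let $\eta,\theta,\alpha^0\in(0,1)$ be arbitrary.*

- *(i) Suppose that $n=1$ and $1/2<p\le1$, or that $n\ge2$ and $0<p\le1$. Then there are a problem (10) and a point $x^0\in X$ from which IASABP converges to the noncritical point $0$.*
- *(ii) Suppose that $n\ge2$ and $0<p\le1$, and that some trial value $\alpha_*=\eta^j\alpha^0$ satisfies $1-\eta<\alpha_*<\sqrt\kappa$. Then there is a problem (10) for which this happens from every $x^0\in[1/2,1]^n$.*

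The condition in (ii) holds for the values $\theta=0.99$ and $\eta\in[0.9,0.95]$ used in [6], with any $\alpha^0\in(0.1,1)$.

**Proof** (i) Choose a trial value $\alpha=\eta^j\alpha^0$ so small that $\alpha\le1/4$, $2\alpha\le1-\eta$ and $\alpha^2<\kappa$. If $n=1$, require also that

$$\Delta(1,\alpha/2)\le\kappa\,\Delta\big(1,1/(2\alpha)\big). \tag{13}$$

This is possible when $p>1/2$. Indeed, by (5), the left side is $O(\alpha^{p-1}\log(1/\alpha))$, while the right side is at least a positive multiple of $\alpha^{-p}$.

Take $\delta>0$ with $e^\delta\le3/2$. If $n=1$, set $a=1$. If $n\ge2$, set $x_i^0=1$ for $i\ge2$, and take $\delta$ and $a$ small enough for Lemma 3.6 with $\alpha_*=\alpha$, $r_*=2\alpha$ and $\xi=\alpha/2$.

We first construct a sequence with constant inertia $\alpha$. Let $f(r)=1+\alpha-\alpha/r$. This function is increasing and maps

$$J=\Big[\frac\alpha{1+\alpha/2},\frac\alpha{1-\alpha}\Big]\subset\Big[\frac{8\alpha}9,\frac{4\alpha}3\Big]$$

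onto $[\alpha/2,2\alpha]$. Given $r_1\in J$, put $t_1=a$. As long as $r_k\in J$, define

$$t_{k+1}=Q\big(t_kf(r_k)\big),\qquad r_{k+1}=t_{k+1}/t_k.$$

The argument of $Q$ is at most $a/2\le e^{-\delta}a$, so this is well defined, and $f(r_k)\le r_{k+1}\le\frac32f(r_k)$.

If $r_k$ is the left endpoint of $J$, then $r_{k+1}\le3\alpha/4$ lies to the left of $J$. If $r_k$ is the right endpoint, then $r_{k+1}\ge2\alpha$ lies to the right of $J$. By the intermediate value theorem and induction, there are compact intervals $J=J_1\supset J_2\supset\cdots$ such that $r_1\mapsto r_k$ maps $J_k$ continuously onto $J$. Choose $r_1\in\bigcap_kJ_k$. Then $r_k\in J$ for all $k$, and $t_k\le a(2\alpha)^{k-1}$.

Set $t_0=a/r_1$ and choose $M$ as in (11). We check by induction that IASABP selects $\alpha_k=\alpha$ for every $k\ge1$. Any larger trial value is at least $\alpha/\eta$. It gives a first coordinate of at most

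$$t_k\Big(1-\frac{1-f(r_k)}\eta\Big)\le t_k\Big(1-\frac{1-2\alpha}\eta\Big)\le0,$$

so it is rejected. The value $\alpha$ is accepted by Lemma 3.6 if $n\ge2$. If $n=1$, it is accepted by (13) and homogeneity, since $f(r_k)\ge\alpha/2$ and $r_k\le2\alpha$.

By (12), the constructed sequence is the first coordinate of the run. With Lemma 3.6(i), this gives $x^k\to0$.

(ii) Choose $r_*\in(1-\eta,\alpha_*)$ and $\xi\in(0,1)$ with $1-\eta+\eta\xi<r_*$. Since

$$1+\alpha_*-\frac{\alpha_*}{r_*}=r_*-\frac{(\alpha_*-r_*)(1-r_*)}{r_*},$$

the number $r'=\max\{1-\eta+\eta\xi,\ 1+\alpha_*-\alpha_*/r_*\}$ is smaller than $r_*$. Take $\delta$ and $a$ as in Lemma 3.6, with $e^\delta r'\le r_*$ and $2a\le r_*$. Set $M=\delta+\phi_p'(1)-\phi_p'(a)$. For every $x^0\in[1/2,1]^n$, (11) gives $t_1=a$ and $r_1\le r_*$.

Suppose that $r_1,\dots,r_k\le r_*$. If $\alpha_k\ge\alpha_*$, then

$$\bar t_k/t_k\le1+\alpha_*-\alpha_*/r_*\le r'.$$

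Otherwise $\alpha_k/\eta\le\alpha_*$ is a rejected trial value. Lemma 3.6(ii) then implies $1-(1-\bar t_k/t_k)/\eta<\xi$, and again $\bar t_k/t_k\le r'$. In both cases (12) gives $r_{k+1}\le r_*$. Hence $t_k\to0$, and so $x^k\to0$. □

### 3.4 Noncritical limits on the ball

The objectives (10) were tailored to the parameters, and their optimality gaps $\delta a/\tau$ may be small. On the ball, no such tailoring is needed. Let $n\ge2$ and $0<p<1$, and set

$$X=\{x:\|x\|<1\},\qquad s(x)=1-\|x\|^2,\qquad h(x)=-\frac{s(x)^p}{2p}. \tag{14}$$

Then $\nabla h(x)=R(x)x$, where $R(x)=s(x)^{p-1}$. For $p=1/2$ this is the Hellinger kernel $-\sqrt{1-\|x\|^2}$. Put $\nu=\min\{p,1-p\}$.

These kernels do not satisfy Assumption 3.1(iii) of [6]: convergence $x^k\to x\in\partial X$ need not imply $D_h(x,x^k)\to0$; see Pauwels [9]. By Remark 3.3, ASABP nevertheless has critical limits with them.

We first estimate a gradient step. Suppose that $R(u^+)u^+=R(u)u-w$ with $\|w\|\le M$. Every $x\in X$ satisfies $0\le R(x)-R(x)\|x\|\le s(x)^p\le1$. Hence

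$$|R(u^+)-R(u)|\le M+1,\qquad R(u^+)(u^+-u)=\big(R(u)-R(u^+)\big)u-w. \tag{15}$$

Since $s=R^{-1/(1-p)}$, it follows for sufficiently small $s(u)$ that

$$\|u^+-u\|\le Cs(u)^{1-p},\qquad|s(u^+)-s(u)|\le Cs(u)^{2-p}\le s(u)/2. \tag{16}$$

The constant and the smallness threshold depend only on $p$ and $M$.

The next lemma shows that backtracking cannot remove the outward effect of extrapolation.

**Lemma 3.8** *Let $x,\,x-d\in X$ with $\langle x,d\rangle\ge0$, and put $\mu=\min\{\|d\|,\sqrt{s(x)}\}$. Apply the line search with $x^k=x$, $x^{k-1}=x-d$ and an initial trial value in $[\underline\alpha,1]$, where $\underline\alpha>0$. Its output $\bar x=x+\alpha d$ satisfies*

$$\|\bar x-x\|\le\mu,\qquad s(\bar x)\le s(x)-c\mu^2,$$

*where $c>0$ depends only on $p,\kappa,\eta,\underline\alpha$.*

**Proof** We may assume $d\ne0$. Write $s=s(x)$, $A=2\langle x,d\rangle\ge0$ and $B=\|d\|^2$. Then $s(x+td)=s-P(t)$, where $P(t)=At+Bt^2$. Feasibility gives $\alpha^2B<s$. Together with $\alpha\le1$, this proves the first assertion.

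Let $T$ be the largest number in $(0,1]$ with $P(T)\le s/2$. For $q(t)=h(x+td)$,

$$q''(t)=(s-P(t))^{p-1}\Big(B+\frac{(1-p)(A+2Bt)^2}{2(s-P(t))}\Big).$$

On $[-T,T]$ we have $|P(t)|\le s/2$ and $(2Bt)^2\le2Bs$. So on this interval $q''$ lies between two positive multiples of $s^{p-1}(B+A^2/s)$, with factors depending only on $p$. Writing $q_*=\min_{[-T,T]}q''$, we get $q''\le\Lambda q_*$ there, for some $\Lambda=\Lambda(p)\ge1$. For $0\le t\le T$,

$$D_h(x,x+td)=\int_0^t rq''(r)\,dr\le\frac{\Lambda q_*t^2}2,\qquad D_h(x,x-d)=\int_{-1}^0|r|q''(r)\,dr\ge\frac{q_*T^2}2.$$

Every $t\le T\sqrt{\kappa/\Lambda}$ therefore passes (3). Consequently $\alpha\ge c_0T$, with $c_0=\min\{\underline\alpha,\eta\sqrt{\kappa/\Lambda}\}$. Finally,

$$P(\alpha)\ge c_0^2P(T)=c_0^2\min\{A+B,s/2\}\ge c_0^2\mu^2/2.\qquad\square$$

**Theorem 3.9** *Let $h$ be given by (14), and let $\alpha_k^0\ge\underline\alpha>0$ for $k\ge1$. Suppose that $\|\hat x\|=1$, that $\hat y$ is the unique minimizer of $\Phi(\hat x,\cdot)$, and that $\Gamma(\hat z)\cap\mathbb R\hat x=\emptyset$. Then there are a neighborhood $U$ of $\hat z$ and a constant $C$ such that every run starting in $U\cap(X\times\mathbb R^m)$ satisfies*

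$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le C\,(1-\|x^0\|^2)^\nu. \tag{17}$$

*Moreover, $\{x^k\}$ converges to a point of the sphere, $\{y^k\}$ is bounded, and no cluster point of $\{z^k\}$ is critical. Both $U$ and $C$ depend on the trial inertias only through $\underline\alpha$.*

**Proof** *Step 1: a neighborhood without critical points.* Let $M$ bound $\tau\|\nabla F(x)+\zeta\|$ over $x,x'\in\overline X$, $y\in B(\hat y,1)$ and $\zeta\in\partial_xH(x',y)$.

Separate $\Gamma(\hat z)$ strictly from the line $\mathbb R\hat x$. By upper semicontinuity of $\partial_xH$, there are a unit vector $v\perp\hat x$ and numbers $b>0$, $\rho\in(0,1)$ such that

$$\tau\langle\nabla F(x)+\zeta,v\rangle\le-2b \tag{18}$$

whenever $x,x'\in\overline X\cap B(\hat x,\rho)$, $y\in B(\hat y,\rho)$ and $\zeta\in\partial_xH(x',y)$. Reduce $\rho$ so that $(M+1)\rho\le b$.

There is no critical point in $B(\hat x,\rho)\times B(\hat y,\rho)$. At such a point, $\tau\Gamma(z)$ would contain $-\lambda x$ with $0\le\lambda\le M$. Since $|\langle x,v\rangle|\le\rho$, this would contradict (18).

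Write $d^k=x^k-x^{k-1}$, $s_k=s(x^k)$ and $\bar s_k=s(\bar x^k)$. Fix a small number $\hat s>0$. The positive constants $c,C$ below may change from line to line, but do not depend on $\hat s$, $N$ or the run. Call an index $k$ *good* if

$$\|x^k-\hat x\|\le\rho/2,\qquad\|y^k-\hat y\|\le\rho,\qquad s_k\le\hat s.$$

Suppose that $0,\dots,N-1$ are good, where $N\ge1$.

*Step 2: tangential and outward motion.* We claim that

$$\langle v,d^k\rangle\ge bs_k^{1-p},\qquad\langle x^k,d^k\rangle\ge0\qquad(1\le k\le N). \tag{19}$$

Let $k<N$, and assume that $\langle v,d^k\rangle\ge0$ and $\langle x^k,d^k\rangle\ge0$. This is true for $k=0$, since $d^0=0$. Lemma 3.8 and (16) give

$$\bar s_k\le s_k,\qquad\|\bar x^k-x^k\|\le\sqrt{\hat s},\qquad\|x^{k+1}-\bar x^k\|\le C\hat s^{1-p}.$$

For small $\hat s$, both $\bar x^k$ and $x^{k+1}$ thus lie in $B(\hat x,\rho)$. By (15) and (18),

$$R(x^{k+1})\langle v,x^{k+1}-\bar x^k\rangle\ge2b-(M+1)\rho\ge b.$$

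As $d^{k+1}=\alpha_kd^k+(x^{k+1}-\bar x^k)$, the first inequality of (19) holds at $k+1$. Next, $s_k\ge\bar s_k$ and (16) give

$$2\langle x^{k+1},d^{k+1}\rangle=s_k-s_{k+1}+\|d^{k+1}\|^2\ge-Cs_{k+1}^{2-p}+b^2s_{k+1}^{2-2p}.$$

The right side is nonnegative for small $\hat s$, because $p>0$. This proves (19).

*Step 3: the length estimate.* Let $1\le k<N$. Put $\mu_k=\min\{\|d^k\|,\sqrt{s_k}\}$ and $\gamma=\max\{1-p,1/2\}$. By (19), $\mu_k\ge cs_k^\gamma$. Since $0<p<1$, we have $2\gamma<2-p$. Lemma 3.8 and (16) therefore yield, for small $\hat s$,

$$s_k-s_{k+1}\ge c\mu_k^2-Cs_k^{2-p}\ge\tfrac c2\mu_k^2. \tag{20}$$

Note that $1-p-2\gamma=\nu-1$ and $-\gamma\ge\nu-1$. Hence

$$\|d^{k+1}\|\le\mu_k+Cs_k^{1-p}\le C\mu_k^2s_k^{\nu-1}\le C(s_k^\nu-s_{k+1}^\nu). \tag{21}$$

The last step uses (20) and the concavity of $t^\nu$. By (16), we also have $\|d^1\|\le Cs_0^\nu$ and $s_1\le2s_0$. Summing gives

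$$\sum_{k=1}^N\|d^k\|\le Cs_0^\nu,\qquad s_N\le2s_0. \tag{22}$$

*Step 4: every index is good.* For $k<N$, the function $\Phi(\cdot,y^k)$ is $(M/\tau)$-Lipschitz on $\overline X$. Summing (8) and using (22), we obtain

$$\Phi(z^N)\le\Phi(z^0)+Cs_0^\nu. \tag{23}$$

By coercivity, continuity and the uniqueness of $\hat y$, there is $\varepsilon\in(0,\rho/2)$ with the following property: if $x\in\overline X\cap B(\hat x,\varepsilon)$ and $\Phi(x,y)\le\Phi(\hat z)+\varepsilon$, then $\|y-\hat y\|\le\rho$.

Take $U$ sufficiently small, independently of $N$. Then $0$ is good, and (22) and (23) show that $N$ is good. By induction all indices are good, and (17) follows. Inequality (20) and $\mu_k\ge cs_k^\gamma$ force $s_k\to0$. The remaining assertions follow from Step 1. □

We can now state the classification. Say that a kernel *has critical limits* if, for every problem satisfying Assumption 3.1, every convergent IASABP sequence has a critical limit.

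**Theorem 3.10** *Fix any parameters as at the beginning of this section, and let $\alpha_k^0\equiv\alpha^0\in(0,1)$.*

- *(i) On $(0,\infty)$, the kernel $\phi_p$, $0\le p\le1$, has critical limits if and only if $p\le1/2$.*
- *(ii) On $(0,\infty)^n$ with $n\ge2$, the kernel $\sum_i\phi_p(x_i)$, $0\le p\le1$, has critical limits if and only if $p=0$.*
- *(iii) On the unit ball with $n\ge2$, the kernel $-\log(1-\|x\|^2)$ has critical limits, and none of the kernels (14) does.*

**Proof** Part (i) follows from Theorems 3.5 and 3.7. For the positive assertions in (ii) and (iii), apply Theorem 3.4 with

$$S(x)=\operatorname{diag}(x)\qquad\text{and}\qquad S(x)=\begin{pmatrix}1&x^{\mathsf T}\\x&I\end{pmatrix},$$

respectively. The negative assertion in (ii) is Theorem 3.7(i). For that in (iii), apply Theorem 3.9 to the one-block problem with $F(x)=x_1$ and $H=0$, at $\hat x=(0,1,0,\dots,0)$ and $\hat y=0$. □

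**Remark 3.11** The Bregman residual does not detect these failures. Along all the runs constructed above, $\sum_kD_h(x^{k+1},x^k)<\infty$. They therefore satisfy the estimate $\min_{k\le K}D_h(x^{k+1},x^k)=O(1/K)$ considered in [6].

On the orthant, every coordinate decreases, and $\Delta(t',t)\le(t^p-t'^p)/p$ for $t'\le t$. On the ball, for $k\ge1$,

$$D_h(x^{k+1},x^k)\le h(x^{k+1})-h(x^k)+\tfrac12s_k^{p-1}\|d^{k+1}\|^2.$$

Here $h$ is bounded, and the last term is at most $C\mu_k^2s_k^{\nu-1}$, which is summable by (21).

**Remark 3.12** The test of Zhang et al. [10] has $D_h(x^{k-1},x^k)$ on the right of (3). Both negative theorems hold for that test too.

In Lemma 3.8, use $D_h(x-d,x)=\int_{-1}^0(1+r)q''(r)\,dr\ge q_*T^2/2$. On the orthant, $\Delta(t',t)\le\Delta(t,t')$ for $t'\le t$, so Lemma 3.6 remains valid. The rejections in Theorem 3.7(i) come only from infeasibility and are unaffected.

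For $n=1$, the right side of (13) becomes $\kappa\Delta(1/(2\alpha),1)$, which is at least a positive multiple of $1/\alpha$. Failure then occurs for every $p\in(0,1]$. The order of arguments in (3) thus protects exactly the additional range $0<p\le1/2$ on the half-line.

## 4 A lower bound for random initialization

Theorem 3.9 concerns initial points near the sphere. In high dimension, most points of the ball are of this kind.

**Theorem 4.1** *Consider the one-block problem with $F(x)=x_1$ and $H=0$ on the unit ball of $\mathbb R^n$, $n\ge2$, with the kernel (14). Let $x^0$ be uniformly distributed in the ball, and let $\alpha_k^0\ge\underline\alpha>0$ for $k\ge1$. Then IASABP satisfies*

$$\mathbb E\Big[\inf_{k\ge0}F(x^k)\Big]-\min_{\overline X}F\ \ge\ 1-Cn^{-\min\{p,1-p\}},$$

*where $C$ depends on $p$, $\underline\alpha$ and the fixed parameters, but not on $n$. ASABP with the same kernel and step size converges to the minimizer from every initial point.*

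**Proof** The $x$-iterates do not depend on $y^0$, so take $y^0=0$. Let $e_1$ be the first coordinate vector, and put $\xi=x_1^0$ and $\zeta=\|x^0-\xi e_1\|$. By (6), the iterates remain in a plane through the origin containing $e_1$ and $x^0$. In orthonormal coordinates, they form the two-dimensional run started at $(\xi,\zeta)$.

Apply Theorem 3.9 in dimension two, at $\hat x=(0,1)$. It gives $\varepsilon,C_0>0$, independent of $n$, such that

$$\|(\xi,\zeta)-(0,1)\|\le\varepsilon\quad\Longrightarrow\quad\inf_kF(x^k)\ge-|\xi|-C_0s_0^\nu.$$

For the uniform distribution, $\mathbb E\xi^2=1/(n+2)$ and $\mathbb Es_0=2/(n+2)$. Since $(1-\zeta)^2\le1-\zeta^2=s_0+\xi^2$, we have

$$\mathbb E\|(\xi,\zeta)-(0,1)\|^2\le\frac4{n+2}.$$

On the exceptional event we use $F\ge-1$. The inequalities of Markov and Jensen then give

$$\mathbb E\Big[\inf_kF(x^k)\Big]\ge-\frac1{\sqrt{n+2}}-C_0\Big(\frac2{n+2}\Big)^\nu-\frac4{\varepsilon^2(n+2)}.$$

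As $\nu\le1/2$ and $\min_{\overline X}F=-1$, the lower bound follows.

For ASABP, (6) gives $R(x^k)x^k=R(x^0)x^0-k\tau e_1$. Hence $\|x^k\|\to1$ and $x^k/\|x^k\|\to-e_1$. □

The expected initial gap is $1$. With the Hellinger kernel, an infinite run of IASABP therefore closes only an $O(n^{-1/2})$ fraction of it in expectation.

## 5 Conclusions

The criticality theorem for ASABP does not extend to IASABP under the same hypotheses, and no fixed positive choice of the inertial and line search parameters repairs it. Under Assumption 3.1 and with constant step sizes, it extends to log-determinant barriers. Among the power kernels with $0\le p\le1$, it extends on the half-line exactly for $p\le1/2$, and on higher-dimensional orthants only for Burg's entropy. On high-dimensional balls with the kernels (14), inertia can prevent almost all progress on a linear objective.

Our positive results identify the limits of convergent sequences; they do not assert that the sequences converge. We also leave open whether failure on the orthant can occur on an open set of initial points when the parameter condition of Theorem 3.7(ii) does not hold.
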